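# Viscosity approximation with a nonexpansive selection mapping for variational inequalities and generalized equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity algorithm of Qin, Cho and Kang is studied in Hilbert spaces with its contraction replaced by a nonexpansive mapping $f$. Strong convergence is proved when the limiting variational inequality has a unique solution at which $I-f$ satisfies a compactness condition. Without that condition, bounded iterates still converge weakly to the unique solution, provided the parameters vary by $o(\alpha_n^3)$, where $\alpha_n$ is the weight of $f$. If the domain is bounded and $f$ has no feasible fixed point, these conditions on the variational inequality are also necessary for convergence for all data. For $\alpha_n=(n+1)^{-a}$, the weak convergence theorem holds for $0<a<1/2$ and fails for $1/2\le a\le1$.

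**Mathematical subject classification:** 47H05, 47H09, 47J25.

**Key words:** generalized equilibrium problem, variational inequality, hierarchical fixed point problem, nonexpansive mapping.

## 1 Introduction and preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $P_K$ for the projection onto a closed convex set $K$, $d(x,K)$ for the distance from $x$ to $K$, and $F(T)$ for the fixed point set of $T$. The following classes of mappings will be used.

1. $T$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if its Lipschitz constant is less than $1$.
2. $T$ is *$s$-averaged*, where $0<s<1$, if $T=(1-s)I+sN$ with $N$ nonexpansive.
3. $A$ is *$\delta$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2$ for all $x,y$.

For $A:C\to H$ and $F:C\times C\to\mathbb R$, the variational inequality and the generalized equilibrium problem have the solution sets
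$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$
$$EP(F,A)=\{x\in C:F(x,y)+\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
The bifunction is always assumed to satisfy, for $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Given nonexpansive mappings $S_i:C\to C$ and weights $0<\mu_i\le l<1$, the $W$-mappings of [16] are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\mu_kS_kU_{n,k+1}+(1-\mu_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$

By *data* we mean such a bifunction $F$, such a family $\{S_i\}$, and $\delta_j$-inverse-strongly monotone mappings $A_j:C\to H$ $(j=1,2,3)$ whose *feasible set*
$$\Omega=\bigcap_{i\ge1}F(S_i)\cap EP(F,A_3)\cap VI(C,A_1)\cap VI(C,A_2)$$
is nonempty. This set is closed and convex. For $f:C\to C$ and $x_1\in C$, Qin, Cho and Kang [15] considered the algorithm
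$$\begin{cases}F(u_n,y)+\langle A_3x_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ z_n=P_C(u_n-\lambda_nA_2u_n),\\ y_n=P_C(z_n-\eta_nA_1z_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_ny_n.\end{cases}\tag{1.1}$$
Its purpose is to solve the problem
$$\text{find } z\in\Omega\text{ such that }\langle(I-f)z,z-x\rangle\le0,\quad\forall x\in\Omega.\tag{1.2}$$
We denote the solution set of (1.2) by $\Gamma$. We take $\alpha_n,\gamma_n\in(0,1)$ and $\beta_n\in[0,1)$ with $\alpha_n+\beta_n+\gamma_n=1$, and we use the restrictions

- (R1) $\{\eta_n\},\{\lambda_n\},\{r_n\}$ lie in compact subintervals of $(0,2\delta_1),(0,2\delta_2),(0,2\delta_3)$, respectively;
- (R2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (R3) $\limsup\beta_n<1$.

**Theorem QCK** ([15, Theorem 2.1]). *Let $f$ be a contraction. Suppose that (R1)–(R3) hold, that $\inf\beta_n>0$, and that the successive differences of $\{\eta_n\},\{\lambda_n\},\{r_n\}$ tend to zero. Then (1.2) has exactly one solution, and $\{x_n\}$ converges strongly to it.*

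Contractions have been part of the viscosity method since Moudafi [12]. Suzuki [18] replaced them by Meir–Keeler contractions. Aoyama and Kohsaka [1], and Aoyama and Toyoda [2] in Banach spaces, proved abstract theorems that need no condition on successive differences, for mappings that contract with respect to the feasible set. Sulaver [17] recently removed such conditions from a scheme close to (1.1) and allowed general weights in $W_n$, again for a contraction.

When $f$ is only nonexpansive, (1.2) is known as a hierarchical fixed point problem. In finite dimensions, results of the form $d(x_n,\Gamma)\to0$ were obtained for related methods by Yamada and Ogura [20] and Cabot [6]. In infinite dimensions, Moudafi [13] proved weak convergence of a Krasnoselski–Mann scheme under a hypothesis on the iterates themselves, which in our notation reads
$$\|x_{n+1}-x_n\|=o(\alpha_n).\tag{1.3}$$
Other approaches add an auxiliary contraction to the algorithm [7, 10, 11], whose damping can produce estimates like (1.3), or impose a summability condition linking the parameters to the geometry of the constraints [3].

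In this paper we treat nonexpansive $f$ without changing (1.1) and without any error bound on the data. The relevant condition on problem (1.2) is:

**(P)** If $w_k\in C$, $w_k\rightharpoonup z\in\Gamma$ and $(I-f)w_k\to(I-f)z$, then $d(w_k,\Gamma)\to0$.

For $\Gamma=\{z\}$ this is a local form of Petryshyn's demicompactness [14]. Theorem 2.1 gives strong convergence under uniqueness and (P), and contains Theorem QCK. Theorem 2.4 shows that (1.3) is automatic for bounded iterates and slowly varying parameters, so that uniqueness alone then gives weak convergence. Theorem 2.6 proves the converses when $C$ is bounded and $F(f)\cap\Omega=\emptyset$. Theorem 2.8 shows that the order of variation in Theorem 2.4 is sharp.

We first collect the known facts that are needed.

**Lemma 1.1** ([5, 8, 19]). *For $r>0$ and $x\in H$ there is exactly one $T_rx\in C$ with $F(T_rx,y)+\frac1r\langle y-T_rx,T_rx-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is $\frac12$-averaged, and*
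$$\|T_rx-T_{r'}x\|\le\frac{|r-r'|}{r}\|T_rx-x\|.$$

**Lemma 1.2** ([16]). *Suppose that $\bigcap F(S_i)\neq\emptyset$. Then $W_n$ converges pointwise to a nonexpansive mapping $W$ with $F(W)=\bigcap F(S_i)$.*

For $p\in\bigcap F(S_i)$ and $k>n$, the recursion gives $\|W_kx-W_nx\|\le l^n\|U_{k,n+1}x-x\|$. Hence
$$\|Wx-W_nx\|\le2l^n\|x-p\|.\tag{1.4}$$
Both $W_n$ and $W$ are $\mu_1$-averaged.

**Lemma 1.3** (see [4]).

1. *If $T$ is nonexpansive, then $I-T$ is $\frac12$-inverse-strongly monotone. If $T$ is $s$-averaged, then $I-T$ is $\frac1{2s}$-inverse-strongly monotone and*
$$\|Tx-Ty\|^2\le\|x-y\|^2-\tfrac{1-s}{s}\|(I-T)x-(I-T)y\|^2.$$
2. *$P_C$ is $\frac12$-averaged. If $A$ is $\delta$-inverse-strongly monotone and $0<r<2\delta$, then $I-rA$ is $\frac r{2\delta}$-averaged.*
3. *A finite composition of averaged mappings is averaged, with a constant depending only on those of the factors. If the factors are self-mappings of $C$ with a common fixed point, the fixed points of the composition are their common fixed points.*
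4. *If $T:C\to H$ is nonexpansive, $w_k\rightharpoonup w$ and $(I-T)w_k\to u$, then $(I-T)w=u$.*

From now on $f:C\to C$ is nonexpansive and $G=I-f$.

**Lemma 1.4.** *The set $\Gamma$ is closed and convex, and it is nonempty if $\Omega$ is bounded. Suppose that $\Gamma\ne\emptyset$. Then:*

1. *$G$ has a constant value $v$ on $\Gamma$, and $\langle v,\cdot\rangle$ is constant on $\Gamma$. Moreover $v=0$ if and only if $F(f)\cap\Omega\ne\emptyset$.*
2. *Let $\{w_k\}\subset C$ be bounded with all weak cluster points in $\Omega$. If $q_k\in\Gamma$ and $\limsup\langle Gw_k,w_k-q_k\rangle\le0$, then $Gw_k\to v$ and all weak cluster points of $\{w_k\}$ lie in $\Gamma$.*

**Proof.** The first assertions follow from $\Gamma=F(P_\Omega f)$ and the Browder–Göhde–Kirk theorem.

For $z,z'\in\Gamma$, adding the two inequalities (1.2) gives $\langle Gz-Gz',z-z'\rangle\le0$. So $Gz=Gz'=v$ by Lemma 1.3(1), and then $\langle v,z-z'\rangle=0$. Every fixed point of $f$ in $\Omega$ solves (1.2). This proves (1).

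For (2), fix $z\in\Gamma$. Then
$$\langle Gw_k,w_k-q_k\rangle\ge\tfrac12\|Gw_k-v\|^2+\langle v,w_k-z\rangle,$$
and the last term has nonnegative lower limit by (1.2). So both terms on the right tend to zero. A weak cluster point $w$ therefore satisfies $\langle v,w-z\rangle=0$ and, by Lemma 1.3(4), $Gw=v$. Hence $\langle Gw,x-w\rangle=\langle v,x-z\rangle\ge0$ for $x\in\Omega$. □

Assume (R1)–(R3), and put
$$R_n=W_nP_C(I-\eta_nA_1)P_C(I-\lambda_nA_2)T_{r_n}(I-r_nA_3),\qquad B_n=I-R_n.$$
Then (1.1) becomes
$$x_{n+1}=x_n-\alpha_nGx_n-\gamma_nB_nx_n.\tag{1.5}$$
By Lemma 1.3, there is $s\in(0,1)$ such that every $R_n$ is $s$-averaged. Since $R_n$ fixes each point of $\Omega$,
$$\|B_nx\|^2\le2s\langle B_nx,x-q\rangle,\qquad x\in C,\ q\in\Omega.\tag{1.6}$$
Let $c=(1-\sqrt s)\inf_n\gamma_n>0$, and define the monotone mappings
$$M_n=G+\frac c{\alpha_n}B_n.$$

**Lemma 1.5.** *Under (R1)–(R3) the following hold.*

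1. *Uniformly on bounded subsets of $C$,*
$$\|R_{n+1}x-R_nx\|=O\big(|\eta_{n+1}-\eta_n|+|\lambda_{n+1}-\lambda_n|+|r_{n+1}-r_n|+l^n\big).$$
2. *If $n_k\to\infty$, $\{w_k\}\subset C$ is bounded and $B_{n_k}w_k\to0$, then all weak cluster points of $\{w_k\}$ lie in $\Omega$.*
3. *Let $n_k\to\infty$, and let $\{w_k\}\subset C$ and $\{q_k\}\subset\Omega$ be bounded with $\limsup\langle M_{n_k}w_k,w_k-q_k\rangle\le0$. Then $\limsup\langle Gw_k,w_k-q_k\rangle\le0$, and all weak cluster points of $\{w_k\}$ lie in $\Omega$.*
4. *For every $q\in\Omega$,*
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-2\alpha_n\langle M_nx_n,x_n-q\rangle+c^{-1}\alpha_n^2\|Gx_n\|^2.\tag{1.7}$$
5. *If $\{x_n\}$ is bounded and $q\in\Omega$, some subsequence $\{x_{n_j}\}$ converges weakly to a point of $\Omega$ and satisfies $\limsup\langle Gx_{n_j},x_{n_j}-q\rangle\le0$. If $q\in\Gamma$, the weak limit lies in $\Gamma$.*

**Proof.** (1) The three forward–backward factors of $R_n$ do not increase the distance to a point of $\Omega$, and the $A_j$ are bounded on bounded sets. By Lemma 1.1 and (R1), each factor is therefore Lipschitz in its parameter, uniformly on bounded sets. Combine this with (1.4).

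(2) Pass to a subsequence with $w_k\rightharpoonup w$ and $(\eta_{n_k},\lambda_{n_k},r_{n_k})\to(\eta,\lambda,r)$. Put
$$R=WP_C(I-\eta A_1)P_C(I-\lambda A_2)T_r(I-rA_3).$$
The estimates in (1) give $w_k-Rw_k\to0$, so $w\in F(R)$. The four averaged factors of $R$ have the fixed point sets $\bigcap F(S_i)$, $VI(C,A_1)$, $VI(C,A_2)$ and $EP(F,A_3)$. Thus $F(R)=\Omega$ by Lemma 1.3(3).

(3) The first claim follows from (1.6). Since $\langle Gw_k,w_k-q_k\rangle$ is bounded, we also have $0\le\langle B_{n_k}w_k,w_k-q_k\rangle=O(\alpha_{n_k})$. Now apply (1.6) and (2).

(4) By convexity of the squared norm and (1.6),
$$\|\alpha_nGx_n+\gamma_nB_nx_n\|^2\le\frac{\alpha_n^2\|Gx_n\|^2}{1-\sqrt s}+\frac{\gamma_n^2\|B_nx_n\|^2}{\sqrt s}\le\frac{\alpha_n^2\|Gx_n\|^2}{c}+2\sqrt s\,\gamma_n\langle B_nx_n,x_n-q\rangle.$$
Insert this in the expansion of $\|x_{n+1}-q\|^2$ given by (1.5).

(5) By (1.7) and (R2), $\liminf\langle M_nx_n,x_n-q\rangle\le0$. Apply (3) and Lemma 1.4(2). □

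## 2 Main results

**Theorem 2.1.** *Let $f:C\to C$ be nonexpansive, and let $\{x_n\}$ be generated by (1.1) under (R1)–(R3). Suppose that $\Gamma$ is nonempty and bounded and that (P) holds. Then $d(x_n,\Gamma)\to0$. In particular, if (1.2) has a unique solution $z$ and (P) holds, then $\{x_n\}$ converges strongly to $z$.*

**Proof.** Fix $\varepsilon>0$. First we show that there are $\theta>0$ and $n_0$ such that
$$\langle M_nx,x-P_\Gamma x\rangle\ge\theta\,d(x,\Gamma)\qquad\text{whenever } n\ge n_0,\ x\in C,\ d(x,\Gamma)\ge\varepsilon.\tag{2.1}$$

Suppose that this fails already for points at distance exactly $\varepsilon$ from $\Gamma$. Then there are $n_k\to\infty$ and $w_k\in C$ with
$$d(w_k,\Gamma)=\varepsilon,\qquad\limsup\langle M_{n_k}w_k,w_k-P_\Gamma w_k\rangle\le0.$$
The sequence $\{w_k\}$ is bounded because $\Gamma$ is. By Lemmas 1.5(3) and 1.4(2), $Gw_k\to v$ and a subsequence converges weakly to a point of $\Gamma$. This contradicts (P).

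Now let $d(x,\Gamma)>\varepsilon$. Put $q=P_\Gamma x$ and $w=q+\varepsilon(x-q)/\|x-q\|$. Then $w\in C$, $P_\Gamma w=q$ and $d(w,\Gamma)=\varepsilon$. Monotonicity of $M_n$ gives
$$\langle M_nx,x-q\rangle\ge\langle M_nw,x-q\rangle\ge\theta\|x-q\|.$$
This proves (2.1).

Next, let $n$ and $x$ be as in (2.1), and put $q=P_\Gamma x$. By Lemma 1.3(1), (1.6) and (2.1),
$$\begin{aligned}\|Gx\|^2&\le2\|v\|^2+4\langle Gx-v,x-q\rangle\\&\le2\|v\|^2+4\|v\|\|x-q\|+4\langle M_nx,x-q\rangle\le K\langle M_nx,x-q\rangle,\end{aligned}$$
where $K=2\|v\|^2/(\theta\varepsilon)+4\|v\|/\theta+4$. Enlarge $n_0$ so that $K\alpha_n\le c$ and $\alpha_n\|v\|\le\varepsilon$ for $n\ge n_0$. Write $D_n=d(x_n,\Gamma)$. Then (1.7) yields
$$D_{n+1}^2\le D_n^2-\theta\varepsilon\alpha_n\qquad\text{if } n\ge n_0\text{ and }D_n\ge\varepsilon.\tag{2.2}$$
On the other hand, with $q=P_\Gamma x_n$, we always have
$$D_{n+1}\le\alpha_n\|f(x_n)-q\|+(1-\alpha_n)\|x_n-q\|\le D_n+\alpha_n\|v\|.\tag{2.3}$$

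Finally, (2.2) and $\sum\alpha_n=\infty$ force $D_n<\varepsilon$ for some $n\ge n_0$. From that index on, (2.2) and (2.3) keep $D_n\le2\varepsilon$. Since $\varepsilon$ is arbitrary, $D_n\to0$. □

**Corollary 2.2.** *Under (R1)–(R3), $\{x_n\}$ converges strongly to the unique solution of (1.2) in each of the following cases:*

1. *$f$ is a contraction, or more generally a Meir–Keeler contraction;*
2. *$f$ is nonexpansive, (1.2) has a unique solution, and $f$ is demicompact, that is, every bounded sequence $\{w_k\}\subset C$ for which $\{w_k-f(w_k)\}$ converges has a convergent subsequence.*

**Proof.** In case (2), condition (P) is immediate. In case (1), $P_\Omega f$ is a Meir–Keeler contraction, so it has a unique fixed point $z$ by [9]. By [18], since $C$ is convex, for each $\varepsilon>0$ there is $\rho<1$ such that $\|f(w)-f(z)\|\le\rho\|w-z\|$ whenever $\|w-z\|\ge\varepsilon$. For such $w$ we get $\|Gw-Gz\|\ge(1-\rho)\varepsilon$, which gives (P). □

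**Remark 2.3.** Case (1) contains Theorem QCK. The weakening of the parameter restrictions in that case is of a known type [1, 2, 17, 18]. Case (2) covers, for example, nonexpansive mappings that are the sum of a contraction and a compact mapping. These may be isometric on parts of $C$. The alternative (2.2)–(2.3) follows the finite-dimensional arguments of [6, 20].

We now drop (P) altogether and use the restriction

- (R4) $|\alpha_{n+1}-\alpha_n|+|\gamma_{n+1}-\gamma_n|+|\eta_{n+1}-\eta_n|+|\lambda_{n+1}-\lambda_n|+|r_{n+1}-r_n|=o(\alpha_n^3)$.

It holds if $\alpha_n=(n+1)^{-a}$ with $0<a<1/2$ and the other four sequences are eventually constant.

**Theorem 2.4.** *Let $f:C\to C$ be nonexpansive, and let $\{x_n\}$ be generated by (1.1) under (R1)–(R4). Suppose that $\{x_n\}$ is bounded, as it is when $C$ is bounded. Then:*

1. *$\|x_{n+1}-x_n\|=o(\alpha_n)$;*
2. *$\Gamma\neq\emptyset$, every weak cluster point of $\{x_n\}$ lies in $\Gamma$, and $x_n-f(x_n)\to v$ strongly;*
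3. *if $\Gamma$ is a singleton, or if $F(f)\cap\Omega\ne\emptyset$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

**Proof.** By (R4), $\alpha_{n+1}/\alpha_n=1+o(\alpha_n^2)$. Hence $\alpha_{n+1}^{-2}-\alpha_n^{-2}\to0$, and so $n\alpha_n^2\to\infty$. In particular,
$$\sum\alpha_n^2=\infty,\qquad l^n=o(\alpha_n^3).\tag{2.4}$$

The mappings $\Phi_n=\alpha_nf+\beta_nI+\gamma_nR_n$ are $(\alpha_n+s\gamma_n)$-averaged, and $\sup_n(\alpha_n+s\gamma_n)<1$. Put
$$d_n=x_{n+1}-x_n,\qquad g_n=\Phi_nx_{n+1}-\Phi_nx_n-d_n,\qquad e_n=\Phi_{n+1}x_{n+1}-\Phi_nx_{n+1}.$$
Then $d_{n+1}=d_n+g_n+e_n$. By (R4), (2.4) and Lemma 1.5(1), $\|e_n\|=o(\alpha_n^3)$. By Lemma 1.3(1), there is $\kappa>0$ with $\|d_n+g_n\|^2\le\|d_n\|^2-\kappa\|g_n\|^2$ for all $n$. Therefore
$$\|d_{n+1}\|^2\le\|d_n\|^2-\kappa\|g_n\|^2+2\|e_n\|\|d_n\|+\|e_n\|^2.\tag{2.5}$$

The negative term in (2.5) involves $g_n$ rather than $d_n$. To obtain decay of $d_n$ we add a cross term to the energy, as is customary for damped second-order equations. Put $b_n=\langle d_n,x_n\rangle$ and $D=1+\sup\|x_n\|$. Then
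$$b_{n+1}-b_n=\|d_n\|^2+\langle g_n+e_n,x_{n+1}\rangle\ge\|d_n\|^2-D\|g_n\|-D\|e_n\|.\tag{2.6}$$
Fix $\theta\in(0,1)$, and set
$$t_n=\theta\alpha_n^2,\qquad E_n=\|d_n\|^2-t_nb_n.$$
We have $t_{n+1}-t_n=o(t_n^2)$ and
$$\tfrac12\|d_n\|^2-\tfrac12D^2t_n^2\le E_n\le2\|d_n\|^2+\tfrac12D^2t_n^2.\tag{2.7}$$
Using (2.5), (2.6) and $Dt_{n+1}\|g_n\|-\kappa\|g_n\|^2\le D^2t_{n+1}^2/(4\kappa)$, we obtain
$$\begin{aligned}E_{n+1}-E_n&=\|d_{n+1}\|^2-\|d_n\|^2-t_{n+1}(b_{n+1}-b_n)-(t_{n+1}-t_n)b_n\\&\le-t_{n+1}\|d_n\|^2+\frac{D^2t_{n+1}^2}{4\kappa}+\omega_n\|d_n\|+\|e_n\|^2+Dt_{n+1}\|e_n\|,\end{aligned}$$
where $\omega_n=2\|e_n\|+D|t_{n+1}-t_n|=o(\alpha_n^3)$. The last two terms are $o(t_n^2)$, and
$$\omega_n\|d_n\|\le\frac{t_n}4\|d_n\|^2+\frac{\omega_n^2}{t_n}=\frac{t_n}4\|d_n\|^2+o(t_n^2).$$
Let $K=D^2/\kappa$, which does not depend on $\theta$. With (2.7), it follows that for large $n$
$$E_{n+1}\le E_n-\frac{t_n}2\|d_n\|^2+Kt_n^2\le\Big(1-\frac{t_n}4\Big)E_n+2Kt_n^2.$$

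Put $a_n=\max\{E_n,0\}/t_n$. Since $t_n/t_{n+1}=1+o(t_n)$, for large $n$ we have
$$a_{n+1}\le\Big(1-\frac{t_n}8\Big)a_n+3Kt_n,\quad\text{that is,}\quad a_{n+1}-24K\le\Big(1-\frac{t_n}8\Big)(a_n-24K).$$
As $\sum t_n=\infty$, we get $\limsup a_n\le24K$. By (2.7), $\limsup\|d_n\|^2/\alpha_n^2\le48K\theta$. Letting $\theta\downarrow0$ proves (1).

Next, (1.5) gives $B_nx_n\to0$, so all weak cluster points lie in $\Omega$ by Lemma 1.5(2). For $q\in\Omega$, monotonicity of $G$, (1.5) and (1.6) give
$$\langle Gq,x_n-q\rangle\le\langle Gx_n,x_n-q\rangle\le-\alpha_n^{-1}\langle d_n,x_n-q\rangle\to0.\tag{2.8}$$
Thus a weak cluster point $w$ satisfies $\langle Gq,w-q\rangle\le0$ for all $q\in\Omega$. As in Minty's lemma, take $q=w+t(x-w)$ with $x\in\Omega$, divide by $t$, and let $t\downarrow0$. This shows that $w\in\Gamma$. Lemma 1.4(2) and (2.8) now give $Gx_n\to v$, which proves (2).

Finally, (3) is clear if $\Gamma$ is a singleton. If $F(f)\cap\Omega\ne\emptyset$, then $v=0$, so every $\Phi_n$ fixes each point of $\Gamma$. Hence $\|x_n-q\|$ is nonincreasing for $q\in\Gamma$, and (2) together with Opial's lemma (see [4]) gives weak convergence. □

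In particular, hypothesis (1.3) can be verified for a scheme of the form studied in [13].

**Corollary 2.5.** *Let $C$ be bounded, let $f,T:C\to C$ be nonexpansive, and let $0<\mu<1$ and $\sigma_n=(n+1)^{-a}$ with $0<a<1/2$. Define*
$$x_{n+1}=(1-\mu)x_n+\mu\big(\sigma_nf(x_n)+(1-\sigma_n)Tx_n\big).$$
*Then $\|x_{n+1}-x_n\|=o(\sigma_n)$, and every weak cluster point of $\{x_n\}$ solves (1.2) with $\Omega=F(T)$.*

**Proof.** In Theorem 2.4 take $F=0$, $A_j=0$, constant step sizes, $S_1=T$, $S_i=I$ for $i\ge2$, $\mu_i=\mu$, $\alpha_n=\mu\sigma_n$ and $\gamma_n=1-\sigma_n$. □

We turn to the converses.

**Theorem 2.6.** *Let $C$ be bounded, let $f:C\to C$ be nonexpansive, and let $\Omega\subset C$ be a nonempty closed convex set containing no fixed point of $f$. Fix $x_1$, the constants $\delta_j$, the weights $\mu_i$, and parameters satisfying (R1)–(R3). Then:*

1. *$d(x_n,\Gamma)\to0$ for all data with feasible set $\Omega$ if and only if (P) holds;*
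2. *$\{x_n\}$ converges strongly for all such data if and only if $\Gamma$ is a singleton and (P) holds;*
3. *if (R4) also holds, $\{x_n\}$ converges weakly for all such data if and only if $\Gamma$ is a singleton.*

**Proof.** By Lemma 1.4, $\Gamma\neq\emptyset$ and $v\ne0$. Sufficiency follows from Theorems 2.1 and 2.4. By Lemma 1.5(5), any limit of $\{x_n\}$ lies in $\Gamma$. It therefore suffices to construct data for which

- (a) $d(x_n,\Gamma)\not\to0$, when (P) fails;
- (b) $\{x_n\}$ does not converge weakly, when $\Gamma$ contains two points $z\ne z'$.

In case (a), choose $w_k\rightharpoonup z\in\Gamma$ with $Gw_k\to v$ and $d(w_k,\Gamma)\ge\rho>0$. Let $h_k$ be the unit vector in the direction of $w_k-P_\Gamma w_k$. In case (b), let $w_k$ alternate between $z$ and $z'$, and let $h_k=(z-z')/\|z-z'\|$.

Put $\varepsilon_k=1/k!$ and $\ell(x)=\langle v,x-z\rangle$. Passing to a subsequence in case (a), we may assume in both cases that
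$$\|Gw_k-v\|+|\ell(w_k)|\le\varepsilon_k^2.$$
Define
$$p_k=(1-\varepsilon_k)w_k+\varepsilon_kf(w_k)\in C,\qquad K_k=\overline{\operatorname{conv}}\big(\Omega\cup\{p_j:j\ge k\}\big).$$
The sets $K_k$ decrease, and their intersection is $\Omega$. Indeed, if $x\notin\Omega$, choose $h$ and $t$ with $\langle h,x\rangle>t>\sup_\Omega\langle h,\cdot\rangle$. All weak cluster points of $\{p_j\}$ lie in $\Omega$, so $\langle h,p_j\rangle\le t$ for large $j$. Hence $x\notin K_k$ for large $k$.

In what follows, the implied constants depend only on the diameter of $C$. We have $\ell\ge0$ on $\Omega$ and $\ell(p_k)=-\varepsilon_k\|v\|^2+O(\varepsilon_k^2)$. Since $\varepsilon_{k+1}/\varepsilon_k\to0$, for large $k$
$$\ell(q)-\ell(p_k)\ge\tfrac12\varepsilon_k\|v\|^2,\qquad q\in K_{k+1}.\tag{2.9}$$
Also, by Lemma 1.3(1), for $x\in C$,
$$\langle Gx-Gw_k,x-p_k\rangle\ge\tfrac12\|Gx-Gw_k\|^2-\|Gx-Gw_k\|\|w_k-p_k\|\ge-\tfrac12\|w_k-p_k\|^2.\tag{2.10}$$

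Take $F=0$ and $A_j=0$. We construct $0=n_0<n_1<\cdots$ and set $S_i=P_{K_k}$ for $n_{k-1}<i\le n_k$.

Suppose that $n_{k-1}$ has been chosen. Run (1.1) with the provisional choice $S_i=P_{K_k}$ for all $i>n_{k-1}$. The feasible set is then $K_k$. By Lemma 1.5(5) with $q=p_k$, and by (2.10), the provisional sequence has a weak cluster point $\bar x_k\in K_k$ with
$$\langle Gw_k,\bar x_k-p_k\rangle\le\tfrac12\|w_k-p_k\|^2.\tag{2.11}$$
Choose $n_k>n_{k-1}$ with $|\langle x_{n_k}-\bar x_k,h_k\rangle|\le1/k$. The point $x_{n_k}$ depends only on $S_1,\dots,S_{n_k-1}$, so later stages do not alter it. The final family has feasible set $\bigcap K_k=\Omega$.

By (2.11), $\ell(\bar x_k)-\ell(p_k)\le O(\varepsilon_k^2)$. Since $K_{k+1}$ is weakly compact, $K_k=\operatorname{conv}(\{p_k\}\cup K_{k+1})$. Write $\bar x_k=(1-t)p_k+tq$ with $q\in K_{k+1}$ and $t\in[0,1]$. Then (2.9) gives $t\|v\|^2=O(\varepsilon_k)$. Hence $\bar x_k-w_k\to0$, and so
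$$\langle x_{n_k}-w_k,h_k\rangle\to0.$$
In case (a), it follows that $d(x_{n_k},\Gamma)\ge\langle x_{n_k}-P_\Gamma w_k,h_k\rangle\ge\rho-o(1)$. In case (b), the sequence $\langle x_n,z-z'\rangle$ has two distinct cluster points. □

**Remark 2.7.** The obstruction is not specific to (1.1). By (2.10), every solution of the variational inequality over $K_k$ satisfies (2.11). The construction therefore applies to any deterministic method that consults only finitely many $S_i$ before producing each iterate: at each stage, one freezes the mappings consulted so far. Thus, if the condition in (2), respectively (3), fails for some $\Omega$ as in Theorem 2.6, no such method converges strongly, respectively weakly, to a solution for every family $\{S_i\}$ with a common fixed point.

The assumption $F(f)\cap\Omega=\emptyset$ cannot be omitted from Theorem 2.6. Let $C=\Omega$ be the unit ball of $\ell^2$, and let $f(x)(i)=(1-1/i)x(i)$ for $i\ge1$. Then $\Gamma=\{0\}$ and (P) fails. Yet $x_{n+1}(i)=(1-\alpha_n/i)x_n(i)$, so $x_n\to0$.

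The last theorem shows that the exponent $1/2$ is a threshold. Its case $a=1/2$ shows that $o(\alpha_n^3)$ in (R4) cannot be replaced by $O(\alpha_n^3)$.

**Theorem 2.8.** *Let $1/2\le a\le1$, $\alpha_n=(n+1)^{-a}$, $\gamma_n=1/4$, $\beta_n=3/4-\alpha_n$ and $\mu_i=1/2$, and let the step sizes be constant. There are a closed ball $C$ in a separable Hilbert space, a nonexpansive $f:C\to C$, data and a point $x_1$ such that (1.2) has a unique solution but $\{x_n\}$ does not converge weakly.*

**Proof.** We build a linear recursion in which a very small forcing term creates a pulse of fixed size, which later reaches a distant set of coordinates. We then combine infinitely many such recursions.

*Step 1: one recursion.* Let $U$ be the right shift on $\ell^2=\ell^2(\{0,1,\dots\})$, and let $V=(7I+U)/8$. Fix an integer $m\ge2^{12}$, and put
$$\tau=\alpha_1+\dots+\alpha_m,\qquad N=4m+\lfloor2^{-10}m^{1/a}\rfloor.$$
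Since $a\ge1/2$, we have $N\le2^{-9}m^2$. Let $Q$ be the projection onto the coordinates $i>N$, and let
$$\chi(i)=\frac{8\sqrt m}\tau\Big(1-\frac{|i-m|}m\Big)_+,\qquad\varphi=(I-V)\chi=\frac{\chi-U\chi}8.$$
Then $Q\chi=Q\varphi=0$, $\sum_i\varphi(i)=0$, $\|\varphi\|=\sqrt2/\tau$ and $\|\chi\|\le8\sqrt2\,m/\tau$. Define
$$h_1=0,\qquad h_{n+1}=V_nh_n+\alpha_n\varphi,\qquad V_n=V-\alpha_nQ.\tag{2.12}$$

The matrix entries of $V_n$ lie between $0$ and those of $V$, so $\|V_n\|\le1$. Thus $\|h_n\|\le n\|\varphi\|$ for all $n$, and $\|h_n\|\le\sqrt2$ for $n\le m+1$. Moreover,
$$h_{n+1}-\alpha_{n+1}\chi=V_n(h_n-\alpha_n\chi)+(\alpha_n-\alpha_{n+1})\chi.\tag{2.13}$$
Iterating (2.13) from $m+1$ and using $m\alpha_{m+1}\le\tau$, we get
$$\sup_n\|h_n\|\le\sqrt2+2\alpha_{m+1}\|\chi\|\le25.$$

Let $Z_k$ be a binomial random variable with parameters $(k,1/8)$, so that $V^k=\mathbb E\,U^{Z_k}$. Since $\max_i\mathbb P(Z_k=i)\to0$, the operators $V^k$ tend to zero on basis vectors, and hence strongly. By entrywise domination, $V_n\cdots V_j\to0$ strongly for each $j$. As $\sum(\alpha_n-\alpha_{n+1})<\infty$, (2.13) gives $h_n\to0$.

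*Step 2: arrival of the pulse.* Put $Y_n=\sum_{i\le N}h_n(i)$. The coordinates $i\le N$ in (2.12) are unaffected by $Q$, and $\sum_{i\le N}(V^k\varphi)(i)=\frac18(V^k\chi)(N)$. Hence
$$Y_{n+1}=\frac{\sqrt m}\tau\sum_{j=1}^n\alpha_j\pi_{n-j},\qquad\pi_k=\mathbb E\Big(1-\frac{|Z_k-(N-m)|}m\Big)_+.$$
Let $L=8(N-m)$. For $k\le8N$, the variance of $Z_k$ is at most $N$.

If $|k-L|\le m$, then $\pi_k\ge1-\frac18-\frac{\sqrt N}m\ge\frac34$. Keeping only the terms $j\le m$, we get
$$Y_{n+1}\ge\tfrac34\sqrt m,\qquad L<n\le L+m.\tag{2.14}$$
If $0\le k\le L-(8+i)m$ with $i\ge1$, Chebyshev's inequality gives
$$\pi_k\le\mathbb P(Z_k>N-2m)\le\frac{64N}{i^2m^2}\le\frac1{8i^2}.$$
The sum of $\alpha_j$ over $(i-1)m<j\le im$ is at most $\tau$. Therefore
$$Y_{n+1}\le\sqrt m\sum_{i\ge1}\frac1{8i^2}\le\tfrac14\sqrt m,\qquad1\le n\le L-9m.\tag{2.15}$$

Let $J=\{L-10m+1,\dots,L+m+1\}$ and $K=2^{10}$. For $n\in J$ we have $3N\le n+1\le8N$. Also $2^{-10}m^{1/a}\le N\le5m^{1/a}$. Consequently
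$$\frac1{Km}\le\alpha_n\le\frac Km\le\frac12\quad(n\in J),\qquad\sum_{n\in J}\alpha_n\le12K.\tag{2.16}$$

Put $\Lambda_n=\sum_{i>N}(1-1/m)^{i-N-1}h_n(i)$. By the Cauchy–Schwarz inequality, $|\Lambda_n|\le\sqrt m\,\|Qh_n\|$. From (2.12),
$$Y_{n+1}=Y_n-\frac{h_n(N)}8,\qquad\Lambda_{n+1}=\Big(1-\alpha_n-\frac1{8m}\Big)\Lambda_n+\frac{h_n(N)}8.$$
Add these identities and telescope. By (2.14)–(2.16), for $L<n\le L+m$,
$$\tfrac12\sqrt m\le Y_{n+1}-Y_{n+1-10m}\le|\Lambda_{n+1-10m}|+|\Lambda_{n+1}|+\frac{K+1}m\sum_{j\in J}|\Lambda_j|.$$
Summing over these $m$ values of $n$ gives $\frac12m^{3/2}\le(K+2)\sum_{j\in J}|\Lambda_j|$. Hence
$$\sum_{n\in J}\alpha_n\|Qh_n\|\ge c_0:=\frac1{2K(K+2)}.\tag{2.17}$$

*Step 3: the example.* As $m\to\infty$, $\|\varphi\|\to0$. By Step 1 we can choose inductively $m_1<m_2<\cdots$ and $1=\nu_1<\nu_2<\cdots$ so that the objects belonging to $m_k$ satisfy
$$\|\varphi^{(k)}\|\le2^{-k}/\nu_k,\qquad\|h_n^{(k)}\|\le2^{-k}\quad\text{for }n\notin[\nu_k,\nu_{k+1}).$$
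Let $H_0$ be the orthogonal sum of countably many copies of $\ell^2$. From now on $U,Q,\varphi,h_n$ denote the corresponding direct sums. Then (2.12) holds in $H_0$, with $\|\varphi\|\le1$ and $\|h_n\|\le26$.

Let $C$ be the closed ball of radius $40$ about the origin of $H=\mathbb R\oplus H_0$. Take $F=0$, $A_j=0$, $S_i=I$ for $i\ge2$, and
$$S_1(\xi,h)=(\xi,Uh),\qquad f(\xi,h)=P_C\big(\|Qh\|,\ h-Qh+\varphi\big).$$
Both mappings are nonexpansive self-mappings of $C$, the second because $Q$ is an orthogonal projection. We have $\Omega=[-40,40]\times\{0\}$ and $f\equiv(0,\varphi)$ on $\Omega$. Thus $\Gamma=\{0\}$.

Start from $x_1=0$. Algorithm (1.1) reads
$$x_{n+1}=\tfrac78x_n+\tfrac18S_1x_n+\alpha_n\big(f(x_n)-x_n\big).$$
By induction, $x_n=(\xi_n,h_n)$, where
$$\xi_1=0,\qquad\xi_{n+1}=(1-\alpha_n)\xi_n+\alpha_n\|Qh_n\|.$$
Here the projection in the definition of $f$ is never active, because its argument has norm at most $27$.

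Let $J_k$ be the interval $J$ belonging to $m_k$. By (2.16), (2.17) and the inequality $1-t\ge e^{-2t}$ on $[0,\frac12]$,
$$\xi_{1+\max J_k}\ge\prod_{n\in J_k}(1-\alpha_n)\cdot\sum_{n\in J_k}\alpha_n\|Qh_n\|\ge e^{-24K}c_0$$
for every $k$. So $\{x_n\}$ does not converge weakly to $0$. Since $0$ is a weak cluster point by Lemma 1.5(5), the sequence has no weak limit. □

## 3 Conclusion

The contraction in algorithm (1.1) can be replaced by a nonexpansive mapping. Suppose that $C$ is bounded and that $f$ has no feasible fixed point. Then strong convergence for all data is equivalent to uniqueness of the solution together with (P), and under (R4) weak convergence for all data is equivalent to uniqueness alone. Among the weights $(n+1)^{-a}$ with $0<a\le1$, the weak convergence theorem is valid exactly for $a<1/2$. We have not characterized all sequences $\{\alpha_n\}$ for which it is valid, and we have not treated Banach spaces.
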